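\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\title{Weisfeiler and Lehman Need Only Paths: Ordered Path Complexes Simulate Every Local Lifting on Tame Graphs of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological neural networks lift a graph to a complex of cliques, rings or other motifs, so their expressive power depends on a choice of sub-structures. Path complexes were proposed as a way to avoid this choice. We prove that on a large family of graphs they avoid it completely. Call a lifting local if its cells and relations are determined by connected induced subgraphs with at most \(k\) vertices. On every bounded-degree class of bounded treewidth or bounded doubling dimension, and more generally on every class that we call tame, color refinement on ordered simple paths of constant length is at least as powerful as all such liftings. The length depends on \(k\) and the class, but not on the size of the graphs or the number of layers. The degree bound cannot be dropped, and for labeled graphs neither can the ordering. If paths may repeat vertices and record whether they are closed, length \(5k\) suffices on all graphs. The case of simple paths on arbitrary bounded-degree graphs remains open.
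\end{abstract}

\section{Introduction}
Message-passing graph neural networks (GNNs) are no more expressive than the 1-WL test \cite{xu,morris19}. Topological GNNs exceed this bound by attaching cells to small sub-structures and letting the cells exchange messages. Simplicial networks use cliques \cite{swl}, CW networks use rings \cite{cwl}, and combinatorial complexes allow arbitrary motifs \cite{hajij}. Each choice is an assumption about what matters in the data. Truong and Chin \cite{pwl} proposed to remove the assumption by lifting graphs to their simple paths. They compared the resulting Path Weisfeiler-Lehman (PWL) test with the clique and ring liftings, and suggested that paths are a universal building block.

We ask whether this is literally true: can paths of bounded length replace \emph{every} local lifting? For a fixed number of layers and bounded degree, it is enough to reconstruct a ball around each vertex, but the required path length then grows with the depth of the network. The real question is whether one length works for all depths. A general cell stores joint information about several vertices, and can pass it over arbitrary distances. A path must carry the same information while moving only at its two ends and never crossing itself.

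\paragraph{Main Contributions} We study the ordered PWL test, in which a path is a sequence and its faces are indexed. Our main result (Theorem~\ref{thm:main}) is that a constant dimension simulates every local lifting of a given span, at all depths, on every tame class. Tame classes have bounded degree. They include all bounded-degree classes of bounded treewidth, a standard model for molecules, or of bounded doubling dimension, a standard model for meshes and lattices. Without a degree bound the statement is false: a lifting with cells of four vertices can force the dimension to be linear in the size of the graph (Theorem~\ref{thm:hub}). For labeled graphs it is also false without the ordering (Proposition~\ref{prop:order}). Finally, the obstruction on general graphs is self-avoidance. Walks with one extra bit simulate every local lifting on all graphs (Theorem~\ref{thm:walk}), which provides the stronger representation of path complexes that Truong and Chin asked about.

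\section{Preliminaries}

\subsection{Path Complex}
Graphs are simple and may have vertex labels, which isomorphisms must preserve. Input graphs are finite. For a vertex set \(A\), let \(N_r(A)\) be the set of vertices within distance \(r\) of \(A\), and let \(N(A)=N_1(A)\setminus A\). We identify a vertex set with the subgraph it induces. An \textbf{embedding} of \(A\subseteq V(G)\) into \(H\) is an injective map that preserves labels, adjacency, non-adjacency and degrees, where degrees are measured in \(G\) and \(H\).

The allowed elementary \(m\)-paths of a graph \cite{glmy} are its \textbf{walks} \(v_0\ldots v_m\). We reserve the word \textbf{path} for a walk without repeated vertices. The \(i\)-th \textbf{face} of a path is obtained by deleting \(v_i\), and is defined when the result is a path. We write concatenation as juxtaposition and the reverse of \(P\) as \(P^{-1}\).

\subsection{Complex Lifting Transformations}
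Fix \(k\geq2\). A \textbf{cluster} is a non-empty connected set of at most \(k\) vertices.

\begin{definition}[Local lifting]
A \textbf{lifting of span \(k\)} assigns a finite set of cells to every connected graph \(F\) with at most \(k\) vertices. Each cell has a label and finitely many labeled pointers to cells of connected induced subgraphs of \(F\). The assignment is functorial under isomorphisms. The lift of a graph consists of the cells of all its clusters.
\end{definition}

Clique complexes of bounded dimension, ring complexes of bounded ring size, path complexes of bounded dimension, and counts of fixed connected motifs \cite{gsn} all have this form. A relation between two cells inside a common cluster is encoded by a third cell that points to both.

\subsection{Weisfeiler-Lehman Tests}
The test of a lifting colors each cell by its label. It then repeatedly hashes the color of a cell with the multi-sets of pairs (pointer label, color) along its outgoing and its incoming pointers. The lifting \textbf{distinguishes} two graphs if their stable color histograms differ. Upper and lower adjacencies factor through a shared co-boundary or boundary, so they do not change the stable coloring.

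All liftings of span \(k\) are captured by the bijective pebble game \cite{hella}, restricted to clusters.

\begin{definition}[Valid position]
A \textbf{position} is an embedding \(\varphi\) of a cluster \(S\). Every position is \(0\)-valid. It is \textbf{\((t+1)\)-valid} if
\begin{itemize}
\item its restrictions to all clusters \(S'\subseteq S\) are \(t\)-valid, and
\item when \(|S|<k\), there is a bijection \(\beta:N(S)\to N(\varphi S)\) such that every \(\varphi\cup\{u\mapsto\beta u\}\) is a \(t\)-valid position.
\end{itemize}
It is \textbf{valid} if it is \(t\)-valid for all \(t\). An embedding of a larger set is \(t\)-valid if it is so on every cluster. Two graphs are \textbf{\(k\)-equivalent} if some bijection between their vertex sets is valid on each single vertex.
\end{definition}

\begin{proposition}\label{prop:game}
Two graphs are \(k\)-equivalent if and only if no lifting of span \(k\) distinguishes them.
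\end{proposition}

\subsection{Tame Graph Classes}
A connected, possibly infinite, rooted graph \((X,o)\) is a \textbf{limit} of a class \(\mathcal C\) if, for every \(r\), the rooted ball \(N_r(o)\) occurs as a ball of radius \(r\) in a member of \(\mathcal C\), ignoring labels. A \textbf{ray} is a one-way infinite path. Two rays belong to the same \textbf{end} if no finite set separates their tails. The \textbf{degree} of an end is the largest number of disjoint rays in it. An end is \textbf{isolated} if, after some finite set is deleted, it is the only end of its component.

\begin{definition}[Tame class]
A class is \textbf{tame} if it has bounded maximum degree and there is an \(s\) such that, in all its limits, every end of degree greater than \(s\) is isolated.
\end{definition}

A class has bounded doubling dimension if there is an \(M\) such that, in each member, every ball of radius \(2r\) is covered by \(M\) balls of radius \(r\).

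\begin{proposition}\label{prop:tame}
Every bounded-degree class of bounded treewidth or bounded doubling dimension is tame.
\end{proposition}

\section{Ordered Path Weisfeiler-Lehman Test}

\subsection{Procedure}
The ordered test OPWL(\(p\)) proceeds as follows.
\begin{enumerate}
\item Take all paths with at most \(p\) edges as cells. Label each by its length and, if it is a single vertex, by the label of that vertex.
\item Give each path a pointer labeled \(i\) to its \(i\)-th face, whenever that face is defined.
\item Refine the colors until they are stable, and compare the histograms.
\end{enumerate}
We write \(P\equiv P'\) when two paths have the same stable color. OPWL(\(p\)) is itself the test of a lifting of span \(p+1\). The PWL test of \cite{pwl} arises by identifying \(P\) with \(P^{-1}\) and forgetting the pointer labels, so OPWL is at least as powerful as PWL.

\subsection{Theoretical Results}
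A path can shrink or grow at either end. It can also move around a cycle, an operation suggested by the cyclic-shifting families of \cite{pwl}.

\begin{lemma}[Moves]\label{lem:moves}
Let \(P=v_0\ldots v_m\) and \(P'=v'_0\ldots v'_m\) satisfy \(P\equiv P'\).
\begin{enumerate}
\item[(a)] Corresponding subpaths are equivalent, and so are their reverses.
\item[(b)] If \(m<p\), there is a color-preserving bijection between the paths of the form \(Pu\) and those of the form \(P'u'\).
\item[(c)] If \(m<p\) and \(v_mv_0\) is an edge, then \(v'_mv'_0\) is an edge and \(v_1\ldots v_mv_0\equiv v'_1\ldots v'_mv'_0\).
\end{enumerate}
\end{lemma}

\begin{lemma}[Extension]\label{lem:ext}
If \(P\equiv P'\), and both \(N_{r+1}(P)\) and \(N_{r+1}(P')\) have at most \(p\) vertices, then \(P\mapsto P'\) extends to an embedding of \(N_r(P)\).
\end{lemma}

Lemma~\ref{lem:ext} only sees a bounded distance. To go further, we use the fact that validity can be checked on the rim of a region. Call a vertex of \(W\) \textbf{exposed} if it has a neighbor outside \(W\).

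\begin{lemma}[Boundary principle]\label{lem:max}
Let \(g\) be an embedding of a finite set \(W\) that is \(t\)-valid on every cluster in \(W\) containing an exposed vertex. Then \(g\) is \(t\)-valid, and it is \((t+1)\)-valid on every cluster in \(W\) without exposed vertices.
\end{lemma}

Given graphs \(G,H\) and a number \(q\), consider the following property.
\begin{quote}
\((E_t)\)\quad Whenever a path \(Q\) of \(G\) with at most \(q\) vertices is equivalent to a path \(Q'\) of \(H\), the map \(Q\mapsto Q'\) extends to a \(t\)-valid embedding of \(N_q(Q)\).
\end{quote}

\begin{lemma}[Propagation]\label{lem:key}
Let \(\mathcal C\) be tame, with maximum degree at most \(\Delta\). There are \(q\) and \(p_0\), depending only on \(\mathcal C\) and \(k\), such that \((E_t)\) implies \((E_{t+1})\) for all \(t\), all \(p\geq p_0\), all \(G\in\mathcal C\) and all \(H\) of maximum degree at most \(\Delta\).
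\end{lemma}

The point is that \(q\) does not grow with \(t\). The proof extends the given map by depth-first search until it can be made \(t\)-valid on the rim. Behind a small cut, the search can forget all but a short final segment of its path, and \((E_t)\) applies to that segment. In a wide region we instead lay a cycle that seals off a finite pocket. Two isomorphisms that agree on the seal differ inside the pocket by an automorphism of the whole graph. Automorphisms preserve colors, so we can check the colors of paths in the pocket one at a time, even when those paths cross each other. These lemmas give our main theorem.

\begin{theorem}\label{thm:main}
For every tame class \(\mathcal C\) and every \(k\), there is a \(p\) with the following property. If some lifting of span \(k\) distinguishes a graph \(G\in\mathcal C\) from an arbitrary graph \(H\), then so does OPWL(\(p\)).
\end{theorem}

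\begin{corollary}\label{cor:main}
On a bounded-degree class of bounded treewidth or bounded doubling dimension, for every \(k\), OPWL of some constant dimension is at least as powerful as every lifting of span \(k\).
\end{corollary}

One vertex of high degree is enough to destroy the conclusion.

\begin{theorem}\label{thm:hub}
There is a lifting of span \(4\) such that, for every \(p\geq1\), two unlabeled graphs with \(12p+25\) vertices and treewidth at most \(24\) are distinguished by this lifting, but not by OPWL(\(p\)).
\end{theorem}

The ordering is needed as well.

\begin{proposition}\label{prop:order}
There are two connected, labeled, \(4\)-regular graphs with \(20\) vertices that a local lifting distinguishes, but that the unordered PWL test, initialized with the vertex labels, does not distinguish in any dimension.
\end{proposition}

Finally, let APWL(\(p\)) be the test whose cells are all allowed paths, that is, all walks, with at most \(p\) edges. A walk has indexed pointers to its two end faces. Its label is as above, with one more bit that records whether its first and last vertices coincide. This is again a lifting of span \(p+1\).

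\begin{theorem}\label{thm:walk}
On all graphs, APWL(\(5k\)) is at least as powerful as every lifting of span \(k\).
\end{theorem}

\section{Realization of OPWL Test via Message-passing Neural Networks}
An ordered path network is a message-passing network on the cells and pointers of OPWL(\(p\)), with a separate message function for each pointer label and direction. For \(n\) vertices and maximum degree \(\Delta\) it has at most \(n(\Delta+1)^p\) cells. By the standard argument \cite{xu,cwl}, a message-passing network on a lift is bounded by the corresponding test, and matches it when it has injective aggregators and enough layers. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}
Let \(\mathcal C\), \(k\) and \(p\) be as in Theorem~\ref{thm:main}. If a message-passing network of any depth on a lifting of span \(k\) separates \(G\in\mathcal C\) from \(H\), then so does an ordered path network of dimension \(p\).
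\end{corollary}

\section{Discussion and Related Works}

\paragraph{Higher-order GNNs} The simplicial and cellular tests \cite{swl,cwl} each concern one kind of lifting. Refinement on connected tuples or sets, which underlies Proposition~\ref{prop:game}, appears in \cite{speq,zhao}. Eitan et al.\ \cite{eitan} show that message passing on complexes cannot separate connected complexes of equal size with a common cover, and Akbari et al.\ \cite{akbari} describe its power on a given complex by a counting logic. Our results compare different complexes built from the same graph.

\paragraph{Path-based Graph Learning} The closest work is \cite{pwl}, whose comparisons concern cliques and rings. PathNN \cite{michel} and PATH-WL \cite{graziani} aggregate paths into vertex states, whereas we need states that live on paths. Recording the repetitions of a walk is an idea from anonymous walks, which determine the ball around their starting point \cite{micali}, and it is also used in CRaWl \cite{crawl}. Theorem~\ref{thm:walk} combines it with refinement on the walks themselves.

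\paragraph{Limitations} The dimension in Theorem~\ref{thm:main} comes from compactness, and we give no explicit bound on it or on the number of layers. The results concern separation power and say nothing about training. They do not cover models with global tuples, virtual nodes or cells of unbounded size.

\paragraph{Future Works} We have not settled whether Theorem~\ref{thm:main} holds for all graphs of bounded degree. A typical class that is not tame consists of the products of subcubic trees with paths of arbitrary length. We also leave open whether the ordering can be dropped for unlabeled graphs.

\section{Conclusion}
On tame graphs, the choice of local sub-structures can be replaced by a single number, the length of the ordered simple paths. On general graphs simple paths are not enough, while walks that know when they are closed always are.

\appendix
\section{Proofs}

\subsection{Proof for Proposition \ref{prop:game}}
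\begin{proof}
Suppose that \(G\) and \(H\) are \(k\)-equivalent. By finiteness, a valid position on fewer than \(k\) vertices has a bijection \(\beta\) whose extensions are all valid. Relate each cell \(\sigma\) of a cluster \(S\) to its image under each valid position \(\varphi\) on \(S\). We show by induction on the rounds that related cells have equal colors. They have equal labels, and their outgoing pointers lead to related cells.

For incoming pointers, consider the sequences, possibly empty, that enlarge \(S\) one vertex at a time through clusters. Iterating the bijections \(\beta\) matches these with the sequences for \(\varphi S\) so that every extended position is valid. This matches the triples (sequence, cell \(\tau\) of the final cluster, pointer from \(\tau\) to \(\sigma\)), and matched cells are related. The number \(w\) of sequences leading to a given final cluster is preserved, since positions are isomorphisms. Counting each triple with weight \(1/w\) shows that the incoming multi-sets agree. The same count, started from the empty set with the given vertex bijection, shows that the histograms agree.

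Conversely, take as cells all orderings of clusters, labeled by their ordered isomorphism types. Let each point to all orderings of its sub-clusters, with the index map as label. Two cells with the same stable color define a position, which is \(t\)-valid for all \(t\) by induction. Equal histograms therefore imply \(k\)-equivalence.
\end{proof}

\subsection{Proof for Proposition \ref{prop:tame}}
\begin{proof}
Suppose that an end of a limit contains \(m\) disjoint rays. Choose, one beyond the other, \(m\) disjoint finite connected sets that each meet all these rays. The unions of one such set with a long initial segment of one ray form a bramble of order at least \(m\). Hence a finite subgraph, which is also a subgraph of a member of the class, has treewidth at least \(m-1\) \cite{diestel}. So bounded treewidth bounds the degrees of all ends.

Now let \(M\) be a doubling constant, and suppose that \(X-N_a(o)\) has \(m\) infinite components, where \(a\geq1\). Pick in each a vertex at distance \(4a\) from \(o\). These vertices are at pairwise distance at least \(6a\), so no ball of radius \(2a\) contains two of them. The same holds in a member of the class that shares a large ball with \(X\), and so \(m\leq M\). Thus \(X\) has finitely many ends, and all are isolated.
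\end{proof}

\subsection{Proof for Lemma \ref{lem:moves}}
\begin{proof}
Part (b) and the claim on subpaths follow from stability for the end faces. Reversal maps the stable partition to a stable partition refining the labels, so it preserves \(\equiv\). For (c), consider the multi-set of colors of all paths \(v_1\ldots v_mu\). The color of \(P\) determines it, by (a) and (b). It also determines the sub-multi-set for those \(u\) such that \(Pu\) is a path. The difference is the color of \(v_1\ldots v_mv_0\) if \(v_mv_0\) is an edge, and is empty otherwise.
\end{proof}

\subsection{Proof for Lemma \ref{lem:ext}}
\begin{proof}
We adapt the counting argument of Lov\'asz \cite{lovasz}. Let \(P=v_0\ldots v_m\). Let \(F\) be a connected labeled graph with at most \(p\) vertices and a distinguished path \(x_0\ldots x_m\). Take a depth-first search tree of \(F\) that starts with this path. Every edge of \(F\) joins two vertices of a common root path. Call a label-preserving homomorphism \emph{branch-injective} if it is injective on each root path.

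For \(x\in F\), let \(w_x(Q)\) count the branch-injective homomorphisms from the ancestors and descendants of \(x\) that send the root path of \(x\) to \(Q\). It is zero unless \(Q\) has the required labels and chords, and otherwise
\[
w_x(Q)=\prod_{y\text{ child of }x}\ \sum_{u:\ Qu\text{ is a path}}w_y(Qu).
\]
By Lemma~\ref{lem:moves}, which also detects chords, \(w_x(Q)\) depends only on the color of \(Q\).

If \(P\) has the required labels and chords, the number of branch-injective homomorphisms of \(F\) with \(x_i\mapsto v_i\) is a product of sums \(\sum_uw_y(v_0\ldots v_iu)\). Here \(y\) ranges over the children of the \(x_i\) outside the distinguished path. So this number is the same for \(P\) and \(P'\). It is also the sum of the numbers of injective homomorphisms, with \(x_i\mapsto v_i\), from the quotients of \(F\) that identify only incomparable vertices with equal labels. By induction on \(|F|\), the numbers of injective homomorphisms agree for \(P\) and \(P'\).

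Taking \(F=N_{r+1}(P)\) and \(F=N_{r+1}(P')\) gives injective homomorphisms in both directions between these finite graphs. They are isomorphisms, and the first restricts to an embedding of \(N_r(P)\).
\end{proof}

\subsection{Proof for Lemma \ref{lem:max}}
\begin{proof}
Suppose that \(g\) is \(j\)-valid, as it is for \(j=0\). If a cluster \(S\) has no exposed vertex, then \(g\) maps \(N(S)\) bijectively onto \(N(gS)\), because it preserves degrees. Using \(\beta=g\) shows that \(g\) is \((j+1)\)-valid on \(S\). For \(j<t\), the remaining clusters are \((j+1)\)-valid by assumption. The claim follows by induction.
\end{proof}

\subsection{Auxiliary Lemmas on Locally Finite Graphs}
We use the following standard facts about connected locally finite graphs \cite[Chapter 8]{diestel}, \cite{halin}. A rooted subtree is \emph{normal} if any two of its vertices that are joined by a path with no edge or inner vertex in the tree lie on a common root path.
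\begin{itemize}
\item A path, rooted at its first vertex, extends to a finite normal tree containing any given finite set, and also to a normal spanning tree. The neighbors of a component outside a finite normal tree lie on one root path.
\item In a normal spanning tree, every end contains a ray of the tree that starts at the root. This ray meets all rays of the end.
\item An end of degree at most \(s\) can be separated from any finite set by at most \(s\) vertices. If there are no two disjoint rays starting in a given finite set, then one vertex meets all such rays.
\item The space of ends is compact.
\end{itemize}
We also use the coarse Menger theorem for two paths \cite[Theorem 2]{menger}, found independently in \cite{gp}: for vertex sets \(A,B\) of a finite graph and an integer \(d\geq1\), either there are two \(A\)--\(B\) paths at distance at least \(d\), or a ball of radius \(129d\) meets all \(A\)--\(B\) paths.

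A \textbf{panel} of radius \(r\) is a triple \((Q,Y,O)\) in which \(Q\) is a path, \(Y\subseteq V(Q)\), and \(O\) is a component of \(N_r(Y)\setminus Y\) that meets \(Q\).

\begin{lemma}\label{lem:enclose}
There is an \(R=R(k,\Delta)\geq k\) with the following property. If \(z\) and \(y\) are at distance \(R\) in a graph of maximum degree at most \(\Delta\), then there are a finite set \(A\supseteq N_k(z)\) and finitely many panels \((Q_i,Y_i,O_i)\) of radius at most \(R\) such that
\begin{enumerate}
\item[(a)] the \(O_i\) miss \(A\), are pairwise disjoint and non-adjacent, cover \(N_k(A)\setminus A\), and satisfy \(N(O_i)\cap A=Y_i\);
\item[(b)] each \(Q_i\) is a final segment of a path in \(N_R(z)\) that starts at \(y\).
\end{enumerate}
\end{lemma}

\begin{proof}
Otherwise take a counterexample for each \(R\geq k\), with a geodesic from \(z\) to \(y\). Along a subsequence, the balls around \(z\) stabilize to a graph \(X\) with a geodesic ray \(\gamma\) from \(z\).

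Take a finite normal tree \(T\) rooted at \(z\) and containing \(N_k(z)\). Let \(C\) be the component of \(X-T\) that contains a tail of \(\gamma\). Then \(Y_0=N(C)\) lies on a root path \(P_0\) whose last vertex has a neighbor \(u\in C\). The graph \(X-C\) is connected. In it, extend \(P_0^{-1}\) to a finite normal tree whose vertex set \(A\) contains \(T\).

For large \(r\), one component \(O_0\subseteq C\) of \(N_r(Y_0)\setminus Y_0\) contains the finite set \(C\cap N_k(Y_0)\). This gives the panel \((uP_0^{-1},Y_0,O_0)\). Next let \(O\) be a component of \(N_k(A)\setminus(A\cup C)\), and put \(Y=N(O)\cap A\). Shortest paths from \(O\) to \(A\) end in \(Y\), so \(O\) is a component of \(N_k(Y)\setminus Y\). The set \(Y\) lies on a root path of the new tree. Let \(Q\) start at \(u\), follow this root path to the last vertex of \(Y\), and step into \(O\). These panels satisfy (a).

All their paths start at \(u\) and otherwise avoid \(C\). Choose a ray in \(C\) from \(u\) that shares a tail with \(\gamma\). Apart from this tail, the configuration is finite, so it also occurs in the counterexamples with large \(R\). There the tail is replaced by the rest of the geodesic to \(y\). This gives (b), a contradiction.
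\end{proof}

Let \(C\) be a graph of maximum degree at most \(\Delta\), and let \(Y\) be a set of at most \(\lambda\) vertices that meets every component. The \textbf{depth} of a vertex is its distance from \(Y\), and \(C_d\) is the subgraph of depth at most \(d\). Let \(\Phi(d)\) be the least \(d'\geq d+k\) such that
\begin{quote}
for every \(Z\subseteq C_d\), any two vertices of \(C_{d+k}-Z\) that are connected in \(C-Z\) are connected in \(C_{d'}-Z\).
\end{quote}
Put \(d_0=0\), \(d_{j+1}=\Phi(d_j)\) and \(\mu=|C_{d_\lambda+1}|\). The \textbf{reach} of \((C,Y)\) is the finite number \(d_{\lambda+\mu+1}\).

\begin{lemma}\label{lem:depth}
There is a \(\Lambda=\Lambda(k,\Delta,\lambda)\) such that, for every such \((C,Y)\), some truncation \((C_\ell,Y)\) with \(\ell\leq\Lambda\) has reach at most \(\ell/2\).
\end{lemma}

\begin{proof}
The function \(\Phi\) is monotone and does not increase under truncation, so the reach does not increase under truncation either. If the lemma fails, counterexamples for \(\Lambda\to\infty\) have a subsequence in which each \(C_d\) stabilizes. Let \(\ell\) be twice the reach of the limit. This \(\ell\) works for the limit and hence for all late counterexamples, a contradiction.
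\end{proof}

\begin{lemma}\label{lem:ear}
Let \(D\) be connected, locally finite and one-ended. Let \(M\subseteq D\) be finite and connected, and let \(U_1,U_2\) be disjoint rays in \(D-M\) starting at \(x_1,x_2\). Then there is an \(x_1\)--\(x_2\) path \(L_0\) in \(D-M\) such that \(M\) lies in a finite component of \(D-L_0\).
\end{lemma}

\begin{proof}
Let \(E\) be the infinite component of \(D-M\). It is one-ended. A normal spanning tree of the component of \(E-U_2\) containing \(U_1\) gives a ray \(U_1'\) from \(x_1\) that meets every ray equivalent to it in \(E-U_2\). In the same way we get a ray \(U_2'\) from \(x_2\) in \(E-U_1'\) that meets every ray equivalent to \(U_2\) in \(E-U_1'\).

Suppose that a ray \(U\) of \(E\) avoids \(U_1'\cup U_2'\). It is not equivalent to \(U_2\) in \(E-U_1'\), so after passing to a tail it avoids \(U_2\). As \(E\) is one-ended, there are infinitely many disjoint paths from \(U\) to \(U_1'\cup U_2\), each meeting this union only in its last vertex. Only finitely many can end on \(U_2\). Hence \(U\) is equivalent to \(U_1'\) in \(E-U_2\) and must meet it, a contradiction.

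So the component of \(D-U_1'-U_2'\) containing \(M\) has no ray and is finite. Its neighbors lie on finite initial segments of \(U_1'\) and \(U_2'\). To obtain \(L_0\), join the two rays beyond these segments by a path in \(E\) that meets them only in its endpoints.
\end{proof}

\subsection{Proof for Lemma \ref{lem:key}}
We may assume that \(\Delta\geq1\). Let \(\nu(r)=(\Delta+1)^r\), which bounds the size of a ball of radius \(r\). Take \(R\) from Lemma~\ref{lem:enclose}. Enlarge the constant \(s\) of tameness so that \(s\geq\nu(129(2R+1))\). Put \(\lambda=\Delta s\), take \(\Lambda\) from Lemma~\ref{lem:depth}, and set
\[
q=\nu(R)+\lambda\,\nu(\Lambda).
\]
A panel is \emph{small} if its radius and the number of vertices of its path are at most \(q\).

\paragraph{Step 1: Passing to a limit.}
Suppose that no \(p_0\) works. Then there are counterexamples \((G,H,p,t)\) with \(p\to\infty\), each with paths \(P\equiv P'\) that violate \((E_{t+1})\). Let \(o,o'\) be the first vertices of these paths. Pass to a subsequence along which, for every \(r\), the following finite data stabilize: the balls \(N_r(o)\) and \(N_r(o')\), the paths \(P\) and \(P'\), equality of labels, the relation \(\equiv\), and the sets of \(t\)-valid and \((t+1)\)-valid positions. The value of \(t\) may vary along the sequence, and we keep the names of these two sets.

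We obtain connected graphs \(X,X'\), where \(X\) is a limit of \(\mathcal C\). Property \((E_t)\) and Lemmas~\ref{lem:moves}--\ref{lem:max} hold for them with no restriction involving \(p\), because each instance concerns finitely many vertices. Two further facts hold.
\begin{enumerate}
\item[(I)] If \(Q\) in \(X\) is equivalent to \(Q'\) in \(X'\), then \(Q\mapsto Q'\) extends to an isomorphism \(X\to X'\). This follows from Lemma~\ref{lem:ext} and K\"onig's lemma.
\item[(II)] An automorphism of \(X'\) that moves only finitely many vertices sends every path to an equivalent one. Indeed, it defines an automorphism of \(H\) in all late counterexamples.
\end{enumerate}
We will extend \(P\mapsto P'\) to a \((t+1)\)-valid embedding of \(N_q(P)\), which is a contradiction.

\paragraph{Step 2: Patching a panel.}
An isomorphism \(f:X\to X'\) \emph{respects} a path \(Q\) if \(fQ\equiv Q\). Suppose that \(f\) respects the path of a small panel \((Q,Y,O)\) of radius \(r\). By \((E_t)\), there is a \(t\)-valid embedding \(e\) of \(N_q(Q)\) that agrees with \(f\) on \(Q\). Both \(e\) and \(f\) map \(N_r(Y)\) isomorphically onto \(N_r(fY)\). They agree on \(Y\) and on a vertex of \(O\), so \(eO=fO\).

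Let \(g\) be an embedding of a set \(W\supseteq Y\cup O\) with \(N(O)\cap W\subseteq Y\), and suppose that \(g=f\) on \(Y\cup O\). Replacing \(g\) by \(e\) on \(O\) gives another embedding of \(W\), now \(t\)-valid on \(O\). We call this \emph{patching}. It has the following consequence.
\begin{enumerate}
\item[(III)] If \(f\) respects all the paths \(Q_i\) of Lemma~\ref{lem:enclose}, then \(f\) is \(t\)-valid on \(N_k(z)\).
\end{enumerate}
To see this, restrict \(f\) to \(A\cup\bigcup O_i\) and patch all the panels, which are small. Exposed vertices are at distance at least \(k\) from \(A\), so a cluster containing one lies in a single \(O_i\). By Lemma~\ref{lem:max} the patched map is \(t\)-valid, and it equals \(f\) on \(A\).

\paragraph{Step 3: Sealing a pocket.}
Let \(Q\) be a path with last two vertices \(a,x\). Let \(D\) be the component of \(X-(Q-x)\) containing \(x\), and let \(b\) be the first vertex of \(Q\) in \(N(D)\). We call \(Q\) a \textbf{funnel} if \(D\) is one-ended and there are disjoint rays \(T_1=ax\ldots\) and \(T_2=b\ldots\) that lie in \(D\) apart from their first vertices and have tails at distance greater than \(2R\).

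\medskip\noindent\emph{Claim. If \(f\) respects a funnel \(Q\), then for all large \(j\) there is an isomorphism \(f^*\) that agrees with \(f\) on \(N(D)\), satisfies \(f^*D=fD\), and is \(t\)-valid on \(N_k(z)\) for every \(z\in D\) at distance \(j\) from \(o\).}

\medskip
Let \(K\) be the set of these \(z\). For large \(j\), the set \(N_R(K)\) lies in \(D\), misses the second vertices of \(T_1,T_2\), and meets these rays only in their distant tails. Choose a finite connected \(M\subseteq D\) containing \(N_R(K)\) and the two second vertices. Let \(L_i\) be the segment of \(T_i\) from its second vertex to its last vertex in \(M\). Apply Lemma~\ref{lem:ear} to \(M\cup L_1\cup L_2\) and the remaining tails. It gives a path \(L_0\) such that \(M\cup L_1\cup L_2\) lies in a finite component \(\Pi\) of \(D-L_0\), the pocket.

Let \(Q_0\) be the segment of \(Q\) from \(b\) to \(a\). Then \(N(D)\subseteq Q_0\) and \(N(\Pi)\subseteq Q_0\cup L_0\). The path
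\[
\Gamma=Q_0\,L_1\,L_0\,L_2^{-1}
\]
extends \(Q_0x\), and its endpoints are adjacent. By Lemma~\ref{lem:moves}(a,b) and (I), some isomorphism \(f^*\) agrees with \(f\) on \(Q_0x\) and respects \(\Gamma\). In particular \(f^*D=fD\). By Lemma~\ref{lem:moves}(a,c), \(f^*\) respects every path along the cycle closed by \(\Gamma\), including \(J=L_0L_2^{-1}Q_0\).

Now let \(S\) be any path in \(\Pi-L_2\) that starts at \(x\). Then \(JS\) is a path, so some isomorphism \(f'\) agrees with \(f^*\) on \(J\) and respects \(JS\). The automorphism \(h=f'(f^*)^{-1}\) fixes \(f^*N(\Pi)\) pointwise. It therefore permutes the finite components of \(X'-f^*N(\Pi)\). There are finitely many of these, and \(f^*\Pi\) is one of them. Acting as \(h\) on these components and as the identity elsewhere is an automorphism that moves finitely many vertices. By (II),
\[
f^*S\equiv f'S\equiv S.
\]
Thus the single map \(f^*\) respects all such \(S\). Using \(L_0^{-1}L_1^{-1}Q_0^{-1}\) in place of \(J\), it also respects all paths in \(\Pi-L_1\) that start at the first vertex of \(L_2\).

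Let \(z\in K\). The ball \(N_R(z)\subseteq\Pi\) meets at most one of \(L_1,L_2\). Take a shortest path in \(\Pi\) from this ball to \(L_1\cup L_2\). By the symmetry just shown, we may assume that it ends on \(L_1\). Then the ball misses \(L_2\), and some path in \(\Pi-L_2\) from \(x\) meets the ball only in its last vertex \(y\), at distance \(R\) from \(z\). Continue this path by the paths in Lemma~\ref{lem:enclose}(b). It follows that \(f^*\) respects every \(Q_i\), and (III) proves the claim.

\paragraph{Step 4: An invariant region.}
Write \(B_j=N_j(o)\) and choose \(n\) with \(N_q(P)\subseteq B_n\). By tameness, each end of \(X\) lies in a component of \(X-S\), with \(S\) finite, of one of two kinds. Either the component misses \(B_n\) and \(|S|\leq s\), or it has only one end, of degree greater than \(s\). By compactness, finitely many such components contain all ends. Choose \(m>n\) so that \(B_m\) contains the corresponding sets \(S\).

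Let \(Z\) be an infinite component of \(X-B_m\). A \emph{candidate} for \(Z\) is a vertex set \(C\supseteq Z\) that misses \(B_n\) and splits no component of \(X-B_m\). Let \(\delta(C)\) be the number of edges leaving \(C\). Call \(Z\) \emph{narrow} if it has a candidate with \(\delta(C)\leq\lambda\). If \(Z\) is not narrow, it has exactly one end, of degree greater than \(s\).

We now uncross as in \cite{gomory}, using that
\[
\delta(C\cap C')+\delta(C\cup C')\quad\text{and}\quad\delta(C\setminus C')+\delta(C'\setminus C)
\]
are both at most \(\delta(C)+\delta(C')\). By the first inequality, each narrow \(Z\) has a unique inclusion-minimal candidate \(C_Z\) among those that minimize \(\delta\). If \(Z'\) is narrow and \(Z'\subseteq C_Z\), the same inequality gives \(C_{Z'}\subseteq C_Z\). If \(Z'\not\subseteq C_Z\) and \(Z\not\subseteq C_{Z'}\), the second shows that \(C_Z\setminus C_{Z'}\) is optimal for \(Z\), so \(C_Z\) and \(C_{Z'}\) are disjoint. Hence the maximal sets \(C_Z\), which we call \emph{sides}, are pairwise disjoint.

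For a side \(C\), let \(Y_C\) be the set of its at most \(\lambda\) exposed vertices. Take the least \(\ell\) given by Lemma~\ref{lem:depth} for \((C,Y_C)\). The numbers \(d_j\) and \(\mu\) of this side will refer to \((C_\ell,Y_C)\). Delete \(C\setminus C_\ell\) for every side, and let \(W\) be the component of \(o\) in what remains. Then \(B_n\subseteq W\), and \(W\) is invariant under all automorphisms of \(X\) that fix \(o\).

For a path \(Q\) in \(W\) from \(o\) to \(x\), let \(D(Q)\) be the component of \(W-(Q-x)\) containing \(x\), and put \(Y(Q)=N(D(Q))\cap W\). Call \(Q\) a \textbf{gate} if there is a small panel \((Q_0,Y(Q),O)\) such that \(Q_0\) is a final segment of \(Q\) and
\[
D(Q)\cap N_k(Y(Q))\subseteq O\subseteq D(Q).
\]
Call \(Q\) \textbf{terminal} if \(D(Q)\) misses \(B_n\), and \(Q\) is a gate or a funnel with \(D=D(Q)\).

\paragraph{Step 5: A finite search tree.}
\emph{Claim. There is a finite prefix-closed set \(\mathcal T\ni P\) of paths in \(W\) from \(o\) with the following property. If \(Q\in\mathcal T\) is not terminal and ends in \(x\), then \(N_k(x)\subseteq W\), and every component of \(D(Q)-x\) contains a vertex \(u\) with \(Qu\in\mathcal T\).}

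\medskip
A \emph{task} is a pair \((Q,D)\), where \(D\) is a component of \(W-Q\) adjacent to the last vertex of \(Q\). We may \emph{close} it by adding to \(\mathcal T\) one terminal path \(Qx\) with \(x\in D\). Or we may run a \emph{leg}, which is a path \(S\) in \(D\) such that \(QS\) is a path. In that case we add all prefixes of \(QS\). Each component of \(D-S\) then becomes a task, with the prefix of \(QS\) that ends at its last neighbor. We start with the prefixes of \(P\) and the corresponding tasks for the components of \(W-P\). It suffices to finish in finitely many steps, using only leg vertices \(x\) with \(N_k(x)\subseteq W\).

Let \(A_0\) consist of the sets \(Y_C\) and the vertices of \(B_m\) that lie in no side. It is finite. Each component of \(X-A_0\) is contained in some \(C\setminus Y_C\), or is a component of \(X-B_m\) outside all sides.

\emph{Stage 1: \(D\) meets \(A_0\).} Run a leg whose last vertex is its only vertex in \(A_0\). If it has earlier vertices and these lie in a side \(C\), call it an excursion into \(C\). An excursion ends in \(Y_C\), so a chain of tasks makes at most \(\lambda\) excursions into \(C\). If the first \(j\) of them lie in \(C_{d_j}\), then \(Q\cap C\subseteq C_{d_j}\) and the next one starts at depth at most \(d_j+1\). By the definition of \(\Phi\), we can choose it in \(C_{d_{j+1}}\). So this stage ends after finitely many legs and meets each side only in \(C_{d_\lambda}\).

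\emph{Stage 2: \(D\subseteq C\setminus Y_C\).} Call the vertices of \(C_{d_\lambda+1}\) targets. While \(D\) contains a target, run a leg to one. As before, the \(j\)-th such leg can be chosen in \(C_{d_{\lambda+j}}\). After at most \(\mu\) legs, we reach a task \((Q,D)\) with no target in \(D\). We show that \(Qx\) is a gate for any neighbor \(x\in D\) of the last vertex of \(Q\).

Put \(Y=N(D)\cap W\), \(d=d_{\lambda+\mu}\) and \(r=d_{\lambda+\mu+1}\leq\ell/2\). Since \(D\) has no target, all vertices of \(Y\) were added in Stage 2. The vertices added in this stage form, with \(x\), a final segment \(Q_0\subseteq C_\ell\), which has at most \(q\) vertices. We have \(Q\cap C\subseteq C_d\) and \(D\cap N_k(Y)\subseteq C_{d+k}\), so \(D\cap N_k(Y)\) lies in one component of \(D\cap C_r\). Every vertex of \(D\cap C_r\) is within distance \(r\) of \(Y\), because a shortest path to \(Y_C\) must leave \(D\). Hence one component \(O\) of \(N_r(Y)\setminus Y\) contains \(D\cap N_k(Y)\), and in particular \(x\).

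A vertex of \(O\) adjacent to \(O\cap D\) lies in \(C\) at depth at most \(d+r\leq\ell\). It therefore lies in \(W\setminus Y\), and hence in \(D\). Thus \(O\subseteq D\), and \(Qx\) closes the task.

\emph{Stage 3: \(D\) lies outside \(B_m\) and all sides.} Now \(D\) is a component of \(X-Q\). If it is finite, run legs until nothing is left. Otherwise it has one end, of degree greater than \(s\), and each leg leaves exactly one infinite task.

Take \(s+1\) disjoint rays in \(D\), and a ball \(B_j\) containing \(Q\) and their first vertices. For \(i>j\), apply the coarse Menger theorem in \(B_{i+2R+1}\), with distance \(2R+1\), to \(B_j\) and the vertices of \(D\) at distance \(i\) from \(o\). By the choice of \(s\), no ball of radius \(129(2R+1)\) meets all the rays. So we get two paths at distance greater than \(2R\). They lie in \(B_i\), so this bound also holds in \(X\). As \(i\to\infty\), K\"onig's lemma gives two rays \(U_1,U_2\) in \(D\) at distance greater than \(2R\).

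Run legs until their first vertices are outside the infinite component. From then on, that component has at least two neighbors. Among all further legs, including the empty one, run one that minimizes its number of neighbors. Let \((Q,D)\) be the resulting infinite task, with \(a\) the last and \(b\neq a\) the first vertex of \(Q\) in \(N(D)\).

There are disjoint rays \(T_1,T_2\) from \(a,b\) in \(D\cup\{a,b\}\). Otherwise one vertex \(z\) meets all rays from \(\{a,b\}\) in this graph, and \(z\in D\) because both \(a\) and \(b\) have neighbors in \(D\). Extend \(Q\) through \(D\) to \(z\). The new infinite component is not adjacent to \(a\), to \(b\), or to any new vertex before \(z\), since that would give a ray avoiding \(z\). Its neighbors thus lie in \((N(D)\setminus\{a,b\})\cup\{z\}\), contrary to minimality.

We reroute these rays by the usual linking argument \cite{bowler}. Replace \(U_1,U_2\) by tails in \(D\). For each \(i,j\in\{1,2\}\) take two disjoint paths in \(D\) from \(T_i\) to \(U_j\). Add initial segments of the \(T_i\) that contain their endpoints. Then add an initial segment of each \(U_j\), up to a vertex \(y_j\) beyond everything chosen before. No vertex separates \(\{a,b\}\) from \(\{y_1,y_2\}\) in this finite graph, since it misses some \(T_i\), some \(U_j\) and a path between them. Menger's theorem gives two disjoint paths, which we continue along \(U_1,U_2\). If \(x\) is the second vertex of the resulting ray from \(a\), then \(Qx\) is a funnel and closes the task.

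All leg vertices in a side have depth at most \(d_{\lambda+\mu}\leq\ell-k\), and \(\ell\geq k\) for every side. So every leg vertex \(x\) satisfies \(N_k(x)\subseteq W\), which proves the claim.

\paragraph{Step 6: Transferring the search to \(X'\).}
Call a path \emph{good} if it is the image of a member of \(\mathcal T\) under a rooted isomorphism from \((X,o)\) to \((X,o)\) or to \((X',o')\). By invariance, \(W\) has a well-defined image in \(X'\), and the property in Step 5 holds for good paths in both graphs.

For good paths \(Q\equiv Q'\) in \(X\) and \(X'\), we construct an embedding of \(Q\cup D(Q)\) onto \(Q'\cup D(Q')\) that extends \(Q\mapsto Q'\). We use downward induction on the length. If \(Q\) is terminal, restrict an isomorphism given by (I).

Otherwise let \(x,x'\) be the last vertices, and take a bijection \(u\mapsto u'\) with \(Qu\equiv Q'u'\). By (I), \(Qu\) is good exactly when \(Q'u'\) is. For each good pair, join the component \(D(Qu)\) of \(D(Q)-x\) to the component \(D(Q'u')\) of \(D(Q')-x'\) by an edge. In this bipartite multigraph all degrees are positive, by Step 5. Adjacent nodes have equal degrees, because an isomorphism extending \(Qu\mapsto Q'u'\) matches the good extensions into them. So each connected part of the multigraph is regular, and every edge lies in a perfect matching.

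Take the union of \(Q\mapsto Q'\) and the embeddings belonging to a perfect matching. It is an embedding, since distinct components are non-adjacent in both graphs. When \(Q,Q'\) are proper prefixes of \(P,P'\), choose the bijection and the matching to contain their next vertices. No prefix of \(P\) is terminal, since \(P\subseteq B_n\).

Starting from \(o\), we obtain an embedding \(g\) of \(W\) that extends \(P\mapsto P'\). The set \(W\) is partitioned into a finite set \(A\supseteq B_n\) with \(N_k(A)\subseteq W\), and finitely many sets \(D(Q_i)\) with \(Q_i\) terminal and \(Y(Q_i)\subseteq A\). On \(Q_i\cup D(Q_i)\), the map \(g\) agrees with an isomorphism that respects \(Q_i\).

\paragraph{Step 7: Conclusion.}
For each gate \(Q_i\), keep only the part \(O_i\) of \(D(Q_i)\) given by its panel, and patch \(g\) there. For each remaining \(Q_i\), which is a funnel, take \(j\) as in Step 3 with \(N_k(A)\subseteq B_j\). Replace \(g\) on \(D(Q_i)\) by \(f^*\), and keep only \(D(Q_i)\cap B_j\). The result is an embedding of a finite set containing \(N_k(A)\), and it still extends \(P\mapsto P'\).

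A cluster with an exposed vertex \(z\) misses \(A\), so it lies in a single \(D(Q_i)\). At a gate it is \(t\)-valid by patching. At a funnel, \(z\) is at distance \(j\) from \(o\), and the cluster is \(t\)-valid by Step 3. By Lemma~\ref{lem:max}, the embedding is \((t+1)\)-valid on \(A\supseteq N_q(P)\). This is the required contradiction. \qed

\subsection{Proof for Theorem \ref{thm:main} and Corollary \ref{cor:main}}
\begin{proof}
Take \(q,p_0\) from Lemma~\ref{lem:key}, and let \(p\geq\max\{p_0,\,q(\Delta+1)^{q+1}\}\). Suppose that OPWL(\(p\)) does not distinguish \(G\) from \(H\). Vertex colors determine degrees, so \(H\) has maximum degree at most \(\Delta\). Lemma~\ref{lem:ext} gives \((E_0)\), and Lemma~\ref{lem:key} gives \((E_t)\) for all \(t\). A color-preserving bijection of the vertices is therefore valid on each vertex. By Proposition~\ref{prop:game}, no lifting of span \(k\) distinguishes the graphs. The corollary follows from Proposition~\ref{prop:tame}.
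\end{proof}

\subsection{Proof for Theorem \ref{thm:hub}}
\begin{proof}
We use the construction of \cite{cfi} in the form of \cite{roberson}, and move its twist like the robber in \cite{dawar}. Let \(B\) have three branch vertices, each pair of which is joined by two paths with \(p\) inner vertices. For \(U\subseteq V(B)\), the graph \(X_U\) has the vertices \((v,\alpha)\), where \(\alpha\) assigns an element of \(\mathbb F_2\) to each edge at \(v\), with sum \(1\) exactly when \(v\in U\). We join \((v,\alpha)\) to \((w,\beta)\) if \(vw\) is an edge and \(\alpha(vw)=\beta(vw)\).

Fix a branch vertex \(w_0\). Obtain \(G\) and \(H\) from \(X_\emptyset\) and \(X_{\{w_0\}}\) by adding an apex adjacent to all other vertices. Both have \(12p+25\) vertices. As \(B\) has treewidth \(2\) and at most \(8\) vertices lie over each of its vertices, both have treewidth at most \(24\).

\emph{The graphs are not \(4\)-equivalent.} Otherwise the two apexes correspond, by their degrees. The valid positions containing the apex then give a winning strategy in the bijective \(3\)-pebble game on \(X_\emptyset\) and \(X_{\{w_0\}}\). This implies equal homomorphism counts from all graphs of treewidth at most \(2\) \cite{hella,dvorak}, including \(B\). However, the lifts of a homomorphism \(B\to B\) to \(X_\emptyset\) are the solutions of a homogeneous linear system. Its lifts to \(X_{\{w_0\}}\) solve a system with the same left-hand side, so they are no more numerous. The identity has no lift to \(X_{\{w_0\}}\), as its parity equations sum to \(0=1\). Hence the counts differ, and the lifting in the proof of Proposition~\ref{prop:game} distinguishes \(G\) from \(H\).

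\emph{OPWL(\(p\)) does not distinguish them.} Let \(w\) be a branch vertex and \(F\subseteq E(B)\) a set whose vertices of odd degree are \(\{w_0\}\triangle\{w\}\). Put \(\theta_F(v,\alpha)=(v,\alpha+1_F)\), and send apex to apex. This is an isomorphism between \(G\) and \(H\) with the vertices over \(w\) removed. Relate \(Q\) to \(\theta_FQ\) whenever \(Q\) has no vertex over \(w\). Related paths have related faces.

Consider the paths with at most \(p\) edges obtained from a related pair by inserting a vertex at a given index. For vertices not over \(w\), the map \(\theta_F\) matches them. Suppose that a vertex over \(w\) can be inserted in at least one of the graphs. Without the apex, the resulting path has at most two pieces, and the projection of each contains at most one branch vertex. So the projection misses a branch vertex \(w'\neq w\).

The graph \(B-\{w,w'\}\) has three components, each adjacent to both \(w\) and \(w'\). The projection of \(Q\) meets at most two of them. Add to \(F\), modulo \(2\), a \(w\)--\(w'\) path through a third. The new map agrees with \(\theta_F\) on \(Q\), and matches the insertions over \(w\) by related pairs.

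By induction on the rounds, related paths have equal colors. The vertices over each vertex of \(B\) are matched by some \(\theta_F\), so the vertex histograms agree. By Lemma~\ref{lem:moves}(b), all histograms agree.
\end{proof}

\subsection{Proof for Proposition \ref{prop:order}}
\begin{proof}
The Folkman graph \cite{folkman} is connected, bipartite, \(4\)-regular and edge-transitive, has \(20\) vertices, and has no automorphism that exchanges its two sides. Label the sides \(0,1\) to get \(G\), and \(1,0\) to get \(H\). These are not isomorphic, so the lifting that attaches a cell to each induced copy of \(G\) distinguishes them.

Partition the unordered paths of both graphs as follows. Group vertices by label, put all edges in one class, and group longer paths by their orbit in the unlabeled graph. Every vertex lies on four edges. Every edge has one vertex of each label and, by edge-transitivity, the same number of co-boundaries in each class. For longer paths the counts are constant on orbits. So this partition is stable and refines the labels. Each class has equally many members in \(G\) and \(H\), and hence the PWL histograms agree.
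\end{proof}

\subsection{Proof for Theorem \ref{thm:walk}}
\begin{proof}
Let \(\equiv\) refer to APWL(\(5k\)). By stability, equivalent walks have equivalent subwalks and, below the top dimension, a color-preserving bijection between their extensions. The bits of their subwalks show that they repeat vertices at the same pairs of indices.

A \emph{tour} of a cluster \(S\) is a walk with vertex set \(S\) and at most \(2k\) edges. Call a map \(\varphi\) on \(S\) \emph{toured} if it sends some tour to an equivalent walk. Such a map is injective, and its inverse is toured. We claim that \(\varphi\tau\equiv\tau\) for every walk \(\tau\) in \(S\) with at most \(2k\) edges. Continue the tour inside \(S\) by a shortest path to the start of \(\tau\), and then along \(\tau\). The resulting walk has fewer than \(5k\) edges, so the image of the tour has an equivalent continuation. The pattern of repetitions forces this continuation to be the image under \(\varphi\), which proves the claim. Consequently toured maps are positions, and their restrictions to clusters are toured.

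Suppose that \(|S|<k\). For each \(v\in S\), choose a tour \(\tau_v\) that ends in \(v\) and has at most \(2|S|-2\) edges. There is a bijection \(u\mapsto u'\) between the neighbors of \(v\) and those of \(\varphi v\) with \(\tau_vu\equiv(\varphi\tau_v)u'\). Here \(u\notin S\) exactly when \(u'\notin\varphi S\), and in that case \(\varphi\cup\{u\mapsto u'\}\) is toured. In particular, \(u\) and \(u'\) have corresponding neighbors in \(S\) and \(\varphi S\). Order \(S\), and map each \(u\in N(S)\) by the bijection of its first neighbor in \(S\). This is a bijection \(N(S)\to N(\varphi S)\) whose extensions are all toured.

By induction, toured maps are \(t\)-valid for every \(t\). Equal histograms therefore imply \(k\)-equivalence, and Proposition~\ref{prop:game} completes the proof.
\end{proof}

\end{document}
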